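\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\title{What the gamma tail statistic says about an arbitrary tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwashita and Klar [A gamma tail statistic and its asymptotics. arXiv:2306.07577, 2023] observed that the function $g$ of Asmussen and Lehtomaa equals a constant $c(\alpha)$ for gamma distributions with shape $\alpha$, and they read shape parameters off its level. We ask what this reading means without regularity assumptions, and show that it is always an upper bound. If $g\geq c(\alpha)$ eventually, then the tail has a finite exponential rate $\beta$, and $x^{-\alpha}\Ex[e^{\beta X};X\leq x]$ converges to a finite limit. Likewise, the Weibull distribution is extremal for $g$ among all distributions obeying its tail bound. In the opposite direction, the reading is correct up to a universal factor, and an explicit example shows that this factor cannot be 1.
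\end{abstract}

\section{Introduction} \label{sec1}

In what follows, $X,X_1,X_2$ are independent positive random variables with distribution function $F$. Our only standing assumption is that $\bar F(x)=1-F(x)>0$ for all $x$. Put $S=X_1+X_2$, $R=|X_1-X_2|/S$, and
\[
g(d)=g_1(d)=\Ex[R\mid S>d], \qquad g_2(d)=\Ex[R^2\mid S>d].
\]
The function $g$ is due to \citet{AL}. For twice differentiable densities, they proved that eventual log-concavity gives $\limsup g\leq 1/2$, whereas eventual log-convexity gives $\liminf g\geq 1/2$; see also \citet{Le}. Here and below, limits of $g$ and $g_2$ refer to $d\to\infty$.

For a gamma distribution with shape $\alpha$, the variables $R$ and $S$ are independent. \citet{IK} deduced that then $g_2\equiv 1/(2\alpha+1)$ and
\[
g\equiv c(\alpha)=\frac{\Gamma(\alpha+1/2)}{\sqrt{\pi}\,\Gamma(\alpha+1)}.
\]
The function $c$ decreases continuously from $c(0)=1$ to $c(\infty)=0$, and they use $c^{-1}$ to convert the level of an estimated curve into a shape parameter. They also state that only gamma distributions have constant $g$. We do not use this converse, whose proof passes from a constant conditional mean to independence. In any case, it would not cover a curve that is known only approximately, or only for large $d$.

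This raises the following question: \emph{what does the eventual level of $g$ imply about the tail of an arbitrary distribution?} To state the answer, let
\[
M(t)=\Ex e^{tX}, \qquad \beta=\sup\{t\geq 0: M(t)<\infty\}.
\]
If $\beta<\infty$, we remove the exponential decay and define the \emph{tail shape} $\alpha_F$ by
\[
V(x)=\Ex\big[e^{\beta X};X\leq x\big], \qquad
\alpha_F=\limsup_{x\to\infty}\frac{\log V(x)}{\log x}.
\]
If $\beta=\infty$, we set $\alpha_F=\infty$. A gamma tail $\bar F(x)\sim Cx^{\alpha-1}e^{-\beta x}$ has $\alpha_F=\alpha$, and a heavy tail has $\alpha_F=0$. We prove that every $F$ satisfies
\begin{equation} \label{main}
\tfrac{1}{25}\,c^{-1}(\limsup g)\;\leq\;\alpha_F\;\leq\;c^{-1}(\liminf g).
\end{equation}
The upper bound is attained by all gamma distributions. It follows from a more precise result: the one-sided condition that $g\geq c(\alpha)$ eventually forces $x^{-\alpha}V(x)$ to converge. In the lower bound, the factor $1/25$ cannot be replaced by 1.

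The closest results we know that need no regularity are qualitative. \citet[Theorem 1]{FK} proved that
\begin{equation} \label{FK}
\liminf_{d\to\infty}\Pb(S>d)/\bar F(d)=2 \qquad \text{if } \beta=0,
\end{equation}
which yields $\limsup g=1$ for heavy tails. \citet{FF} showed that $\Pb(\min(X_1,X_2)>d\mid S>2d)$ always has lower limit 0. Our use of exponential tilts follows \citet{BKR1,BKR2}. They identified the normal and gamma laws as the possible limits of normalized tilts, and linked the gamma case to regular variation. In our setting the tilts need not converge, and we only have a bound on their Gini mean differences. We turn this bound into convexity of a suitably smoothed version of $V$.

Sec.~\ref{sec2} transfers bounds on $g$ to the tilted distributions. The sharp results for gamma and Weibull tails are proved in Sec.~\ref{sec3} and \ref{sec4}. Finally, Sec.~\ref{sec5} contains the lower bound in (\ref{main}) and the counterexample.

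\section{Properties of $g$ under exponential tilting} \label{sec2}

If $M(t)<\infty$, let $\Pb_t$ and $\Ex_t$ refer to independent $X,X_1,X_2$ with distribution $e^{tx}F(dx)/M(t)$. For $0\leq t<\beta$, put $\Lambda(t)=\log M(t)$ and $m(t)=\Lambda'(t)=\Ex_tX$. Then
\[
\Ex_t(X_1-X_2)^2=2m'(t), \qquad \Ex_tS^2=2m'(t)+4m^2(t).
\]
If $\beta=\infty$, then $m(t)\to\infty$ as $t\to\infty$, since the support is unbounded. If $\beta<\infty$ and $M(\beta)=\infty$, then $\beta>0$, and again $m(t)\to\infty$ as $t\uparrow\beta$. For $0<\beta<\infty$, we also use the parameter $r=1/(\beta-t)$, and write
\begin{equation} \label{L}
L(r)=M(\beta-1/r)=\int e^{-x/r}\,dV(x), \qquad \frac{rL'(r)}{L(r)}=(\beta-t)\,m(t).
\end{equation}

\begin{proposition} \label{tilt}
Let $0\leq t<\beta$ and $d>0$.
\begin{enumerate}
\item[a)] If $g\geq\gamma$ on $[d,\infty)$ for a nonincreasing function $\gamma\geq0$, then
\[
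\Ex_t|X_1-X_2|\geq \Ex_t\big[\gamma(S)(S-d)_+\big].
\]
\item[b)] If $k\in\{1,2\}$ and $g_k\leq\gamma$ on $[d,\infty)$ for a constant $\gamma$, then
\[
\Ex_t|X_1-X_2|^k\leq\gamma\,\Ex_tS^k+d^k.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
If $w$ is nondecreasing, left-continuous and zero on $[0,d]$, Fubini's theorem gives
\begin{equation} \label{fubini}
\Ex[R^kw(S)]=\int_{[d,\infty)}g_k(u)\,\Pb(S>u)\,dw(u)=\Ex\int_{[d,S)}g_k(u)\,dw(u).
\end{equation}
The right-hand side is at least $\Ex[\gamma(S)w(S)]$ in a), and at most $\gamma\,\Ex w(S)$ in b). Take $w(s)=(s^k-d^k)_+e^{ts}$, and note that $0\leq|X_1-X_2|^k-R^k(S^k-d^k)_+\leq d^k$.
\end{proof}

\section{Lower bounds on $g$ and gamma tails} \label{sec3}

\begin{theorem} \label{gamma}
Let $0<\alpha<\infty$. Assume that $g(d)\geq c(\alpha)-\varepsilon(d)$ for all large $d$, where $\varepsilon\geq0$ is nonincreasing and $\int_1^\infty\varepsilon(s)\,ds/s<\infty$. Then $\beta<\infty$, and
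\[
A=\lim_{x\to\infty}x^{-\alpha}V(x)
\]
exists and is finite. In particular, $\liminf g\leq c(\alpha_F)$ for every $F$.
\end{theorem}

\begin{proof}
The last assertion follows from the first. Indeed, if it failed, we would have $g\geq c(\alpha)$ eventually for some $\alpha\in(0,\alpha_F)$. For the first assertion, write $c=c(\alpha)$.

\emph{Step 1: a rough bound.} If $\beta<\infty$ and $M(\beta)<\infty$, then $V$ is bounded and $A=0$. So we may assume that $\beta>0$ and $m(t)\to\infty$ as $t\uparrow\beta$. Choose $d$ with $g\geq c/2$ on $[d,\infty)$. As soon as $m(t)\geq d$, Prop.~\ref{tilt}a) yields
\[
2m'(t)\geq\big(\Ex_t|X_1-X_2|\big)^2\geq (c/2)^2(2m(t)-d)^2\geq c^2m^2(t)/4 .
\]
Thus $(1/m)'\leq-1/C_0$ with $C_0=8/c^2$. It follows that $\beta<\infty$, and that $(\beta-t)m(t)\leq C_0$ for $t$ near $\beta$.

From now on, $r=1/(\beta-t)$ is large. Let $Z_r,Z_r'$ be independent and distributed as $X/r$ under $\Pb_t$. By (\ref{L}),
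\begin{equation} \label{rough}
\Ex Z_r=rL'(r)/L(r)\leq C_0, \qquad L(r)=O(r^{C_0}).
\end{equation}
Apply Prop.~\ref{tilt}a) again, with $d=\sqrt r$ and $\gamma\equiv c-\varepsilon(\sqrt r)$. We obtain
\begin{equation} \label{gini}
\Ex|Z_r-Z_r'|\geq 2c\,\Ex Z_r-2\eta(r), \qquad \eta(r)=C_0\,\varepsilon(\sqrt r)+r^{-1/2},
\end{equation}
where $\int_1^\infty\eta(r)\,dr/r<\infty$.

\emph{Step 2: comparison with the gamma distribution.} Let $Y,Y'$ be gamma distributed with shape $\alpha$ and rate 1, independent of each other and of $Z_r$. Define
\[
\chi(x)=\Ex|x-Y|-c(x+\alpha), \qquad
D(r)=\int_0^\infty\big(\Pb(Z_r\leq x)-\Pb(Y\leq x)\big)^2dx .
\]
Since $\Ex|Y-Y'|=2c\alpha$, Prop.~\ref{app}a) in Appendix~\ref{appendix} and (\ref{gini}) give
\begin{equation} \label{chi}
\Ex\chi(Z_r)=D(r)+\tfrac12\Ex|Z_r-Z_r'|-c\,\Ex Z_r\;\geq\; D(r)-\eta(r).
\end{equation}
The function $\chi$ is strictly convex on $(0,\infty)$. The ratio $|Y-Y'|/(Y+Y')$ has mean $c$ and is independent of $Y+Y'$, so
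\[
\Ex\big[\big(|Y-Y'|-c(Y+Y')\big)(Y+Y')^k\big]=0, \qquad k=0,1.
\]
By symmetry, this says that $\Ex\chi(Y)=\Ex[Y\chi(Y)]=0$. Hence Prop.~\ref{app}b) provides a function $K>0$ on $(0,\infty)$ with $K''(x)=\chi(x)x^{\alpha-1}e^{-x}$. We have $\chi(0)=(1-c)\alpha$, and $\chi(x)\sim(1-c)x$ at infinity. The two representations of $K$ therefore show that
\begin{align*}
K(x)\sim\frac{xK'(x)}{\alpha+1}&\sim\frac{1-c}{\alpha+1}\,x^{\alpha+1} &&(x\to0),\\
K(x)\sim-K'(x)&\sim(1-c)\,x^{\alpha}e^{-x} &&(x\to\infty).
\end{align*}
Put $b(x)=x^{-\alpha-1}e^xK(x)$. Then, for some $C$ and all $x>0$,
\begin{equation} \label{kernel}
\frac{1}{C(1+x)}\leq b(x)\leq C, \qquad |K(x)-xK'(x)|\leq Cx^{\alpha+1}e^{-x}.
\end{equation}
By (\ref{rough}) and Jensen's inequality, $1/C_1\leq\Ex b(Z_r)\leq C_1$ for a constant $C_1$.

\emph{Step 3: an almost convex function.} Define
\begin{equation} \label{Psi}
\Psi(r)=r\int K(x/r)\,x^{-\alpha-1}\,dV(x)=r^{-\alpha}L(r)\,\Ex b(Z_r).
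\end{equation}
We may differentiate twice under the integral sign, since $\int(1+x)e^{-x/r}dV(x)<\infty$ for all $r$. This gives $|\Psi'(r)|\leq Cr^{-\alpha-1}L(r)$ by (\ref{kernel}), and
\[
\Psi''(r)=r^{-3}\int K''(x/r)\,x^{1-\alpha}\,dV(x)=r^{-\alpha-2}L(r)\,\Ex\chi(Z_r).
\]
Regard $y=r\Psi'/\Psi$, $D$ and $\eta$ as functions of $\tau=\log r$, and denote $d/d\tau$ by a dot. Then $y$ is bounded, and (\ref{chi}) implies
\begin{equation} \label{riccati}
\dot y=y(1-y)+\frac{\Ex\chi(Z_r)}{\Ex b(Z_r)}\;\geq\; y(1-y)+\frac{D}{C_1}-C_1\eta .
\end{equation}

\emph{Step 4: convergence of $\Psi$.} Assume for the moment that
\begin{equation} \label{half}
L(r)=O(r^{\alpha+1/2}).
\end{equation}
Let $\Theta(\tau)=C_1\int_\tau^\infty\eta$ and $z=y-\Theta$, and consider only $\tau$ so large that $\Theta\leq1/8$. Almost everywhere on the set $\{0<z\leq3/4\}$, we have $\dot z\geq y(1-y)\geq z/8$. So if $z$ were ever positive, it would eventually be at least $3/4$. Then $\Psi$ would grow at least like $r^{3/4}$, contradicting (\ref{Psi}) and (\ref{half}).

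Hence $y\leq\Theta\leq1/8$. By (\ref{riccati}), the derivative of $y_+$ is then at least $y_+/2-C_1\eta$ almost everywhere, and integration shows that $\int^\infty y_+\,d\tau<\infty$. Since $y$ is the derivative of $\log\Psi$ with respect to $\tau$, the function $\Psi$ converges to some $\psi\in[0,\infty)$. In particular, $L(r)=O(r^\alpha)$.

To remove assumption (\ref{half}), note that the hypothesis of the theorem persists when $\alpha$ is increased. Thus $L(r)=O(r^{\alpha+(k+1)/2})$ implies $L(r)=O(r^{\alpha+k/2})$ for every integer $k\geq0$. Starting from (\ref{rough}), we reach (\ref{half}) in finitely many steps.

\emph{Step 5: convergence of $x^{-\alpha}V(x)$.} If $\psi=0$, then $V(r)\leq eL(r)=o(r^\alpha)$. Let $\psi>0$. Then $\int^\infty|y|\,d\tau<\infty$, and integrating (\ref{riccati}) gives $\int^\infty D\,d\tau<\infty$. For $u>0$, consider
\[
h_u(\tau)=\Ex e^{-uZ_r}=\frac{L(r/(1+u))}{L(r)}.
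\]
By (\ref{rough}), $|\dot h_u|\leq C_0$ for large $\tau$. Integration by parts and the Cauchy--Schwarz inequality give $(h_u-\Ex e^{-uY})^2\leq uD/2$. A square integrable Lipschitz function tends to 0 at infinity, so $h_u\to\Ex e^{-uY}$ for every $u>0$, and $Z_r\cd Y$. As $b$ is bounded and continuous, (\ref{Psi}) yields $r^{-\alpha}L(r)\to\psi/\Ex b(Y)$. By Karamata's Tauberian theorem \citep[Theorem 1.7.1]{BGT}, $x^{-\alpha}V(x)$ converges to this limit divided by $\Gamma(\alpha+1)$.
\end{proof}

\begin{remark}
Let $\beta>0$. The Laplace transform of $e^{\beta x}\bar F(x)$ at $1/r$ is $(L(r)-1)/(\beta-1/r)$. By Karamata's theorem, the conclusion of Theorem~\ref{gamma} can thus be written as
\[
x^{-\alpha}\int_0^xe^{\beta u}\bar F(u)\,du\to A/\beta .
\]
For $\alpha=1$, this is a converse to the log-convex result of \citet{AL}: if $g\geq1/2$ eventually, then $e^{\beta x}\bar F(x)$ has a finite Ces\`aro limit.

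The sharp constant depends on using many tilts at once. For a single tilt, the best bound of the mean difference by the variance is $\Ex_t|X_1-X_2|\leq2\sqrt{m'(t)/3}$ \citep{Pl}. Inserted in Step 1, it gives only $\alpha_F\leq4/3$ when $g\geq1/2$.
\end{remark}

\begin{example}
\begin{enumerate}
\item[a)] The averaging in the conclusion is necessary. For a geometric distribution on $\{1,2,\ldots\}$, the variable $X_1$ is uniform on $\{1,\ldots,n-1\}$ given $S=n$. Hence $g(d)\geq1/2-1/d$, but $e^{\beta x}\bar F(x)$ is periodic and nonconstant.
\item[b)] The integral condition cannot be weakened to $\varepsilon(d)\to0$. For the density proportional to $x^{\alpha-1}\log(e+x)e^{-x}$, dominated convergence gives $\Ex[R\mid S=s]\to c(\alpha)$, whereas $x^{-\alpha}V(x)\to\infty$.
\item[c)] For daily precipitation in Calgary, \citet{IK} find a curve that first rises, which speaks against a gamma model, and then settles near $0.72\approx c(0.31)$. If the population curve stays at or above $c(0.31)$, then $\alpha_F\leq0.31$, whatever the form of $F$. The data can support this premise only within the observed range.
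\end{enumerate}
\end{example}

\section{Lower bounds on $g$ and Weibull tails} \label{sec4}

If $\beta=\infty$, Theorem~\ref{gamma} gives $\liminf g=0$. The next result determines how small $g$ must become under a tail bound of Weibull type. The normal distribution now takes over the role of the gamma distribution.

\begin{theorem} \label{weibull}
Let $p>1$ and $a>0$. If $\bar F(x)=O(\exp(-ax^p))$, then
\[
\liminf_{d\to\infty}d^{p/2}g(d)\;\leq\;\kappa(a)=\left(\frac{2^p}{\pi a\,p(p-1)}\right)^{1/2}.
\]
If $\bar F(x)=\exp(-ax^p)$, then $d^{p/2}g(d)\to\kappa(a)$.
\end{theorem}

\begin{proof}
In the Weibull case, the density of $(X_1-X_2)/S$ given $S=s$ is proportional to
\[
(1-w^2)^{p-1}\exp\big(-a(s/2)^p\{(1+w)^p+(1-w)^p\}\big), \qquad |w|<1.
\]
Laplace's method gives $\Ex[R\mid S=s]\sim\kappa(a)s^{-p/2}$. Since $S$ has a log-concave density, the overshoot $S-d$ given $S>d$ is tight, and the second assertion follows.

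Suppose that the first assertion fails. Then there are $a_1\in(0,a)$, $\sigma>1$ and $d>0$ such that, with $\phi(x)=a_1x^p$,
\[
g(s)\geq\gamma(s)=\sigma\kappa(a_1)s^{-p/2}=\frac{2\sigma}{s\sqrt{\pi\phi''(s/2)}}, \qquad s\geq d.
\]

\emph{Step 1: choice of tilts.} Let $I(x)=\sup_{t\geq0}(tx-\Lambda(t))$. This function is finite and convex on $\mathbb R$. For $t\geq0$, we have $\Lambda(t)=\sup_{x\geq0}(tx-I(x))$, the supremum being attained at $m(t)$. Fix $a_2\in(a_1,a)$. For $x\geq 0$ and $t=a_2px^{p-1}$, convexity gives $t(X-x)\leq a_2(X^p-x^p)$, so that
\[
I(x)\geq a_2x^p-\log\Ex\exp(a_2X^p),
\]
where the expectation is finite. Hence $I(x)-\phi(x)-nx$ attains its minimum over $x\geq0$ at some $x_n$. For each fixed $x$, the quantity $n(x-x_n)$ is bounded above, so $x_n\to\infty$. Put
\[
t_n=n+\phi'(x_n), \qquad s_n=\phi''(x_n)^{-1/2}.
\]
Then $s_n=o(x_n)$ and $1/s_n=o(\phi'(x_n))$. Let $W_n$ be distributed as $(X-x_n)/s_n$ under $\Pb_{t_n}$. Fix $v\in\mathbb R$, and let $n$ be so large that $\phi'(x_n)+v/s_n>0$. Using $\Lambda(t_n)\geq t_nx_n-I(x_n)$ and the definition of $x_n$, we get
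\begin{align*}
\log\Ex e^{vW_n}&=\Lambda(t_n+v/s_n)-\Lambda(t_n)-vx_n/s_n\\
&\leq\sup_{x\geq0}\big\{(t_n+v/s_n)(x-x_n)-I(x)+I(x_n)\big\}\\
&\leq\sup_{x\geq0}\big\{(\phi'(x_n)+v/s_n)(x-x_n)-\phi(x)+\phi(x_n)\big\}\\
&=\phi^*(\phi'(x_n)+v/s_n)-\phi^*(\phi'(x_n))-vx_n/s_n .
\end{align*}
Here the Legendre transform $\phi^*$ is a power function, whose first two derivatives at $\phi'(x_n)$ are $x_n$ and $s_n^2$. By Taylor's formula, the last line tends to $v^2/2$. Along a subsequence, therefore, $W_n\cd\sigma W$ for a variable $W$ with
\begin{equation} \label{subgauss}
\Ex e^{vW}\leq e^{v^2/(2\sigma^2)}, \qquad v\in\mathbb R,
\end{equation}
and expectations of continuous functions of at most exponential growth converge.

Let primes denote independent copies, and put $S_n=2x_n+s_n(W_n+W_n')$. Prop.~\ref{tilt}a) with $t=t_n+v/s_n$ reads
\[
\Ex\big[|W_n-W_n'|\,e^{v(W_n+W_n')}\big]\geq
\Ex\big[s_n^{-1}\gamma(S_n)(S_n-d)_+\,e^{v(W_n+W_n')}\big].
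\]
In probability, $S_n/(2x_n)\to1$, and hence $s_n^{-1}\gamma(S_n)(S_n-d)_+\to2\sigma/\sqrt\pi$. By Fatou's lemma, every exponential tilt $Z$ of $W$ satisfies
\begin{equation} \label{gmd}
\Ex|Z-Z'|\geq2/\sqrt\pi .
\end{equation}

\emph{Step 2: (\ref{subgauss}) and (\ref{gmd}) are incompatible.} Let $N$ be standard normal and independent of all other variables, so that $\Ex|N-N'|=2/\sqrt\pi$. Put $\chi(x)=\Ex|x-N|-2/\sqrt\pi$. Apply Prop.~\ref{app}a) to $N+v$ and the tilt of $W$ with parameter $v$. In view of (\ref{gmd}),
\[
\Ex\big[\chi(W-v)\,e^{vW}\big]\geq0, \qquad v\in\mathbb R.
\]
The function $\chi$ is strictly convex, and $\Ex\chi(N)=\Ex[N\chi(N)]=0$. Prop.~\ref{app}b) provides $K>0$ with $K''(x)=\chi(x)e^{-x^2/2}$. Moreover, $K(\pm\infty)=0$, and $K,K',K''$ are bounded. Since $\sigma>1$, (\ref{subgauss}) gives
\[
\Ex e^{W^2/2}=\Ex e^{NW}\leq\Ex e^{N^2/(2\sigma^2)}<\infty .
\]
So $\Psi(v)=\Ex[K(W-v)e^{W^2/2}]$ is positive and tends to 0 as $v\to\pm\infty$. But
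\[
\Psi''(v)=e^{-v^2/2}\,\Ex\big[\chi(W-v)e^{vW}\big]\geq0,
\]
and no convex function has these properties.
\end{proof}

\section{Upper bounds on $g$} \label{sec5}

\subsection{A bound with a universal factor}

\begin{theorem} \label{upper}
For every $F$, the following hold.
\begin{enumerate}
\item[a)] $\limsup g_2\geq1/(2\alpha_F+1)$.
\item[b)] $\alpha_F\geq c^{-1}(\limsup g)/25$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\beta=\infty$ or $\limsup g_2=1$, both statements are trivial, since $g_2\leq g$. We exclude these cases, and show first that $M(\beta)=\infty$.

Otherwise, $X$ has no finite exponential moment under $\Pb_\beta$. By (\ref{FK}), there are $d_n\to\infty$ with $\Pb_\beta(S>d_n)\sim2\Pb_\beta(X>d_n)$. The event $\{X_1>d_n,\,X_2\leq\sqrt{d_n}\}$ and its mirror image are disjoint, and each has probability asymptotic to $\Pb_\beta(X>d_n)$. Hence $\Ex_\beta[R^2\mid S>d_n]\to1$. However, (\ref{fubini}) with $w(s)=e^{\beta s}\mathbf 1\{s>d_n\}$ bounds this expectation by $\sup_{u\geq d_n}g_2(u)$, a contradiction.

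Thus $\beta>0$, and $m(t)\to\infty$ as $t\uparrow\beta$. Since $V(x)=O(x^\alpha)$ implies $L(r)=O(r^\alpha)$ for $\alpha>0$, (\ref{L}) shows that
\begin{equation} \label{low}
\alpha_F\geq\liminf_{t\uparrow\beta}\,(\beta-t)m(t).
\end{equation}

a) Let $\alpha>0$ be such that $g_2\leq1/(2\alpha+1)$ eventually. Prop.~\ref{tilt}b) gives $m'\leq m^2/\alpha+O(1)$, so $-(1/m)'\leq1/\alpha+o(1)$. Integrating from $t$ to $\beta$ and using (\ref{low}), we obtain $\alpha_F\geq\alpha$. This proves a).

b) Suppose first that $\limsup g<\gamma<1/4$. For $t$ near $\beta$, Jensen's inequality and Prop.~\ref{tilt}b) give
\[
\Ex_t(X-m(t))_+=\Ex_t(m(t)-X)_+\leq\tfrac12\Ex_t|X_1-X_2|\leq\gamma\,m(t).
\]
Let $\rho=(1+4\gamma)/(1-4\gamma)$. Fix $t_0$ near $\beta$, and define $t_k<\beta$ by $m(t_k)=\rho^km(t_0)$. By Markov's inequality, the event $\{X>(1+4\gamma)m(t_k)\}$ has probability at most $1/4$ under $\Pb_{t_k}$, and at least $3/4$ under $\Pb_{t_{k+1}}$. By Pinsker's inequality, both Kullback--Leibler divergences between these two laws of $X$ are at least $1/2$. Adding them, we get
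\[
(t_{k+1}-t_k)\big(m(t_{k+1})-m(t_k)\big)\geq1 .
\]
Therefore $(\beta-t_0)m(t_0)\geq\sum_{k\geq0}\rho^{-k}/(\rho-1)=\rho/(\rho-1)^2$, and (\ref{low}) yields
\begin{equation} \label{pinsker}
\alpha_F\geq\frac{1}{64\gamma^2}-\frac14 .
\end{equation}

Now let $\limsup g=c(\alpha)$. The case $\alpha=0$ is trivial, and $\alpha=\infty$ is covered by a). Otherwise, $c^2(\alpha)\leq1/(2\alpha+1)$ by Jensen's inequality, and $c^2(\alpha)\leq1/(\pi\alpha)$ by the log-convexity of $\Gamma$. For $\alpha\leq40$, part a) and $g_2\leq g$ give $\alpha_F\geq(\sqrt{2\alpha+1}-1)/2\geq\alpha/10$. For $\alpha>40$, letting $\gamma\downarrow c(\alpha)$ in (\ref{pinsker}) gives $\alpha_F\geq\pi\alpha/64-1/4\geq\alpha/25$.
\end{proof}

\begin{remark}
\citet{IK} showed that the Asmussen--Lehtomaa estimator of $g(d)$ has asymptotic variance $g_2(d)-g^2(d)$, relative to the effective sample size. If $g\to c(\alpha)$, then Theorems~\ref{gamma} and \ref{upper}a) imply
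\[
\limsup\,(g_2-g^2)\geq\frac{1}{2\alpha+1}-c^2(\alpha).
\]
Thus the gamma distribution minimizes this upper limit among all distributions with the same limit of $g$.
\end{remark}

\subsection{A counterexample}

One might expect that $\limsup g\geq c(\alpha_F)$, in analogy with Theorem~\ref{gamma}. This is false, even for smooth densities comparable to a gamma density.

\begin{theorem} \label{counter}
There is $\delta>0$ such that, for all sufficiently large $\alpha$, some smooth density $f$ on $(0,\infty)$ has the following properties. The ratio $f(x)/(x^{\alpha-1}e^{-x})$ lies between two positive constants, so that $\alpha_F=\alpha$, and
\[
g(d)\leq(1-\delta)\,c(\alpha) \quad\text{for all } d>0.
\]
\end{theorem}

\begin{proof}
For an integer $j\geq4$ and $n=2j+1$, let
\[
\ell(y)=1+\tfrac12\cos ny+\tfrac1n\big(\cos jy-\cos(j+1)y\big)=\sum_k\ell_ke^{iky},
\]
so that $1/4\leq\ell\leq7/4$. Consider
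\[
H(y)=\sum_{k\neq l}\frac{\ell_k\ell_l}{(k-l)^2}\,e^{i(k+l)y}.
\]
The index pairs $\{0,\pm n\}$ contribute $n^{-2}\cos ny$, which is cancelled exactly by the pairs $\pm\{j,j+1\}$. The pair $\{n,-n\}$ contributes $1/(32n^2)$. Each of the boundedly many other terms has $|\ell_k\ell_l|\leq1/(2n)$ and $|k-l|\geq j$. Hence $H=1/(32n^2)+O(n^{-3})$ uniformly, and we fix $j$ such that $\min H>0$.

Let $N$ be standard normal, $\mu=\Ex|N|=\sqrt{2/\pi}$, and $q(\xi)=\Ex[(|N|-\mu)\cos\xi N]$. Then $q(0)=0$, and two integrations by parts show that $\xi^2q(\xi)\to-\mu$ as $|\xi|\to\infty$. Consequently,
\[
\lambda^2\,\Ex\big[(|N|-\mu)\,\ell(y+\lambda N)\,\ell(y-\lambda N)\big]
=\lambda^2\sum_{k,l}\ell_k\ell_l\,e^{i(k+l)y}q((k-l)\lambda)
\]
tends uniformly to $-\mu H(y)$ as $\lambda\to\infty$. So we can fix $\lambda$ and $\delta>0$ with
\begin{equation} \label{normal}
\frac{\Ex[\,|N|\,\ell(y+\lambda N)\,\ell(y-\lambda N)]}{\Ex[\ell(y+\lambda N)\,\ell(y-\lambda N)]}\leq(1-2\delta)\mu \quad\text{for all } y.
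\end{equation}

Put $\omega=\lambda\sqrt{2\alpha}$, and let $f(x)$ be proportional to $x^{\alpha-1}e^{-x}\ell(\omega\log x)$. Let $T$ have density proportional to $(1-w^2)^{\alpha-1}$ on $(-1,1)$. With $y=\omega\log(s/2)$,
\[
\Ex[R\mid S=s]=
\frac{\Ex[\,|T|\,\ell(y+\omega\log(1+T))\,\ell(y+\omega\log(1-T))]}
{\Ex[\ell(y+\omega\log(1+T))\,\ell(y+\omega\log(1-T))]}.
\]
As $\alpha\to\infty$, we have $\sqrt{2\alpha}\,T\cd N$, with second moments bounded by 1. On a suitable probability space, the convergence holds almost surely and in $L^1$, and then $\omega\log(1\pm T)\to\pm\lambda N$. Since $\ell$ is Lipschitz and lies in $[1/4,7/4]$, the difference between $\sqrt{2\alpha}\,\Ex[R\mid S=s]$ and the left-hand side of (\ref{normal}) tends to 0 uniformly in $s$. Also, $\sqrt{2\alpha}\,c(\alpha)=\sqrt{2\alpha}\,\Ex|T|\to\mu$. For large $\alpha$, we conclude that $\Ex[R\mid S=s]\leq(1-\delta)c(\alpha)$ for all $s$. Averaging over $s>d$ completes the proof.
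\end{proof}

\begin{remark}
We have not optimized the factor $1/25$, and we do not know its best value. Theorem~\ref{counter} also leaves open whether $\limsup g\geq c(\alpha_F)$ holds when $\alpha_F$ is small, for example when $\alpha_F=1$.
\end{remark}

\appendix
\section{Proofs of auxiliary results} \label{appendix}

Both parts of the next proposition are classical. Part a) is the one-dimensional energy distance identity \citep[see][]{SR}, and part b) is a sign change argument of the kind used by \citet{KN}.

\begin{proposition} \label{app}
\begin{enumerate}
\item[a)] Let $Y,Y',Z,Z'$ be independent and integrable, where $Y,Y'$ have distribution function $F_Y$ and $Z,Z'$ have distribution function $F_Z$. Then
\[
\Ex|Z-Y|-\tfrac12\Ex|Z-Z'|-\tfrac12\Ex|Y-Y'|=\int(F_Z-F_Y)^2dx .
\]
\item[b)] Let $h$ be positive and continuous on an open interval $J$, with $\int_J(1+u^2)h(u)\,du<\infty$. Let $\chi$ be Lipschitz and strictly convex on $J$, with $\int_J\chi(u)h(u)\,du=\int_Ju\chi(u)h(u)\,du=0$. Then
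\[
K(x)=\int_J(x-u)_+\,\chi(u)h(u)\,du=\int_J(u-x)_+\,\chi(u)h(u)\,du
\]
satisfies $K''=\chi h$ and $K>0$ on $J$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a) follows from $\Ex|Z-Y|=\int\{F_Z(1-F_Y)+F_Y(1-F_Z)\}\,dx$ and the analogous formulas for the other two terms.

In b), the two integrals agree because $\chi h$ is orthogonal to affine functions, and differentiation gives $K''=\chi h$. The orthogonality also forces $\chi$ to change sign at least twice. By strict convexity, there are $u_1<u_2$ in $J$ such that $\chi<0$ on $(u_1,u_2)$ and $\chi>0$ outside $[u_1,u_2]$. Fix $x\in J$, and let $l$ be the affine function that agrees with $u\mapsto(u-x)_+$ at $u_1$ and $u_2$. The continuous function $((u-x)_+-l(u))\chi(u)h(u)$ is nonnegative and not identically zero on $J$. Its integral equals $K(x)$, so $K(x)>0$.
\end{proof}

\end{document}
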